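# The Limits of Time-Uniform PAC-Bayes Bounds for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche and Guedj (2023) derived from their supermartingale inequality a PAC-Bayes bound for importance-weighted estimates in $K$-armed bandits with finite-variance rewards. It holds at a single time and carries a factor $K/\delta$, and they left its improvement open. We determine how far it can be improved. We prove a time-uniform bound whose two leading constants are optimal. We also characterise, up to universal constants, the worst-case probability of crossing any boundary under any exploration schedule. As a consequence, for regular schedules the estimates are strongly consistent if and only if the exploration rate is at least of order $\log(m)/m$. For general policy classes, we show that heavy tails multiply the KL term by $K/\log K$, and that this order is exact.

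## 1 Introduction

PAC-Bayes theory was extended to bounded martingales, with bandits as a main application, by Seldin et al. (2012). Haddouche and Guedj (2023) removed the boundedness assumption at the price of an empirical variance term. Later works improved the constants and the tuning of such bounds (Chugg et al., 2023; Rodríguez-Gálvez et al., 2024). To turn them into a convergence rate, one must still control the empirical variance, which may have no moment beyond the first. Haddouche and Guedj meet this difficulty in their bandit application (their Section 4) and leave it as an open question. We answer it with matching upper and lower bounds.

### 1.1 Understanding the question: two classical routes

There are $K\ge2$ arms. The reward vectors $R_i=(R_i(a))_{a\le K}$ are iid with means $R(a)$, and we normalise so that $\mathbb E[R_1(a)^2]\le1$. At round $i$ the player draws $A_i$ from an $\mathcal F_{i-1}$-measurable policy $\pi_i$, and $R_i$ is independent of $(\mathcal F_{i-1},A_i)$. The policy satisfies $\pi_i(a)\ge\varepsilon_i$ for a given nonincreasing *floor* $\varepsilon_i\in(0,1/K]$. With $a^*$ an optimal arm, set
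$$R_i^a=\frac{R_i(a)\mathbf 1\{A_i=a\}}{\pi_i(a)},\qquad \hat\Delta_m(a)=\frac1m\sum_{i\le m}(R_i^{a^*}-R_i^a),\qquad \Delta(a)=R(a^*)-R(a).$$
A posterior $Q$ in place of $a$ denotes the average under $Q$.

The first route bounds the empirical variance by Markov's inequality. It gives Theorem 4.1 of Haddouche and Guedj: for one fixed $m$, with probability $1-\delta$, for all $Q$,
$$|\Delta(Q)-\hat\Delta_m(Q)|\le2\sqrt{\frac{(1+2K/\delta)\log(4K/\delta)}{m\varepsilon_m}}.\tag{1}$$

The second route is the maximal inequality of Hájek and Rényi (1955) and Chow (1960). For nondecreasing $(b_m)$, it bounds the probability that the error ever exceeds $b_m/m$ by
$$2K\sum_{m\ge1}\frac1{\varepsilon_mb_m^2}.\tag{2}$$
This is time-uniform, but the series still diverges at the rate $b_m/m=\sqrt{\log(m)/(m\varepsilon_m)}$. Three questions follow.

**Can the factor $K/\delta$ be removed?** No, although the logarithm that multiplies it can.

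**Can (1) hold at all times?** For polynomial floors, yes, at an additive cost $\log\log m$. For floors close to $1/m$, no. If $\varepsilon_m=\sqrt{\log m}/m$ for large $m$, the bound (1) tends to zero, yet the error can be almost surely unbounded.

**Must $K/\delta$ multiply the complexity term?** No. The right multiplier of the KL divergence is $K/\log K$.

### 1.2 Originality of our approach

Both routes use only conditional variances. We also use the fact that the reward law is the same in every round, so that it cannot be extremal at all time scales at once.

Write $\mathbb E_{i-1}=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. We call an adapted sequence $(X_i)$ *dominated* if there is a measure $\nu$ on $[0,\infty)$ with $\int r^2d\nu\le1$ such that, for all $i$ and all nondecreasing $f\ge0$,
$$\mathbb E_{i-1}\big[|X_i|f(|X_i|)\big]\le\int r\,f(r/\varepsilon_i)\,d\nu(r).\tag{3}$$
In particular $\mathbb E_{i-1}X_i^2\le1/\varepsilon_i$. Whatever the policy, $(R_i^a)_i$ is dominated: if $\nu$ is the law of $|R_1(a)|$, the left side of (3) equals $\int rf(r/\pi_i(a))\,d\nu$.

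We combine (3) with classical ideas for independent sums: truncation at several levels (Fuk and Nagaev, 1971), the counting criterion of Jamison, Orey and Pruitt (1965), and the block series of Prokhorov (1959). Our concentration tool is the following.

**Lemma 1.1 (Freedman, 1975).** *Let $(M_m)_{m\le N}$ be a martingale with $M_0=0$, increments at most $\tau$ in absolute value, and conditional variances summing to at most $V$. For $z>0$,*
$$\mathbb P\Big(\max_{m\le N}|M_m|\ge z\Big)\le2\min\Big\{\exp\Big(-\frac{z^2}{2V+2\tau z/3}\Big),\ \Big(\frac{eV}{\tau z}\Big)^{z/\tau}\Big\}.$$

### 1.3 Contributions and outline

- Section 2 gives a time-uniform bound with optimal leading constants.
- Section 3 gives a necessary and sufficient test for arbitrary boundaries, and the exploration threshold for strong consistency.
- Section 4 gives the optimal KL term for policy classes and for batch learning.

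The proofs for Sections 3.3 and 4 are in Appendix A. Our lower bounds concern the estimator in (1). Robust estimators, which can have a logarithmic dependence on $1/\delta$ (Catoni, 2012), are not subject to them.

## 2 An optimal time-uniform bound for unbounded rewards

### 2.1 Main result

**Framework.** Fix $K$ and the floor. An *instance* consists of a reward law, an optimal arm and a policy as in Section 1.1. Let
$$S_m^a=\sum_{i\le m}(R_i^a-R(a)),\qquad D_m=\max_a|S_m^{a^*}-S_m^a|=m\sup_Q|\Delta(Q)-\hat\Delta_m(Q)|.$$
For a positive sequence $b$, the worst-case crossing probability is
$$\Psi(b)=\sup_{\text{instances}}\mathbb P(\exists m\ge1:\ D_m>b_m).$$

**Definitions.** We set
$$n_m=\sum_{i\le m}\varepsilon_i,\qquad g_m=\frac{\sqrt{2n_m}}{\varepsilon_m},\qquad W_m=\sum_{i\le m}\frac1{\varepsilon_i},\qquad L_m=\log\log(16\varepsilon_1W_m)\ge1.$$
These sequences are nondecreasing, and $W_m\le m/\varepsilon_m\le g_m^2/2$.

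**Theorem 2.1.** *For every $\eta\in(0,1]$ there is $c_\eta$, depending only on $\eta$, such that the following holds in every instance. For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $m\ge1$ and all $Q$,*
$$|\Delta(Q)-\hat\Delta_m(Q)|\le\frac{1+\eta}m\Big(\sqrt{K/\delta+c_\eta}\;g_m+2\sqrt{W_mL_m}\Big).$$

**Theorem 2.2.**

*(i) Suppose $\varepsilon_m\to0$ and $n_m\to\infty$. For every nonnegative sequence $\zeta$,*
$$\liminf_{x\to\infty}x^2\,\Psi(xg+\zeta)\ge K.$$

*(ii) Suppose $K\ge3$ and $\varepsilon_m=\varepsilon_1m^{-\alpha}$ with $0\le\alpha<1$. In some instance, $\limsup_m D_m/\sqrt{W_mL_m}\ge2$ almost surely.*

*(iii) Suppose the floor is a constant $\varepsilon$. Fix $\delta<1/4$ and $m$ with $(K-1)m\varepsilon\ge2\delta$. In some instance, $D_m/m\ge\sqrt{(K-1)/(2\delta m\varepsilon)}$ with probability greater than $\delta$.*

**Analysis of the bound.** For $\varepsilon_m=\varepsilon_1m^{-\alpha}$ with $0\le\alpha<1$, Theorem 2.1 gives, at all times, the bound
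$$(1+\eta)\,\frac{\sqrt{\frac2{1-\alpha}(K/\delta+c_\eta)}+2\sqrt{\log\log(16m^2)}}{\sqrt{m\varepsilon_m}}.$$

Neither term of Theorem 2.1 can have its factor $1+\eta$ replaced by a number below $1$, however much the constant in the other term is increased. This follows from (i) as $\delta\to0$ and from (ii) as $m\to\infty$. By (iii), $K/\delta$ is needed even at a single time.

The two terms have different scales. The iterated logarithm goes with the variance $W_m$, while $K/\delta$ goes with $g_m^2$, which can be much larger. The policy that attains (i) explores *more* than the floor requires. It samples an arm as often as it can while still letting a single outlier cross the boundary.

**Comparison with literature.** The bandit bounds of Seldin et al. (2012), Waudby-Smith et al. (2022) and Gouverneur et al. (2025) assume bounded rewards. Ruf and Waudby-Smith (2025) prove iterated logarithm inequalities for iid sums with finite variance. Their error term depends on the tail of the second moment, and there is no importance weighting.

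No argument based only on conditional variances can prove Theorem 2.1. To see this, let $\mu_r$, for $r\ge1$, be the law with mass $1/(2r^2)$ at each of $\pm r$ and the rest at $0$. Take a polynomial floor, and let $b_m/m$ be the bound of the theorem. Let $a^*=1$ pay $0$. Play arm 2 with probability $\varepsilon_i$, and let it pay according to the *time-varying* law $\mu_{\max(1,3\varepsilon_ib_i)}$. Since the series (2) diverges, $|R_i^2|\ge3b_i$ infinitely often, and the bound fails almost surely.

### 2.2 Three lemmas

A *boundary* is a positive nondecreasing sequence tending to infinity. Fix a dominated sequence $(X_i)$, a boundary $b$, a set $E$ of indices and $\theta\in(0,1]$. Put $\rho_i=\varepsilon_ib_i$ and $Y_i=|X_i|/b_i$. For $k\in\mathbb Z$ define
$$I_k=\{i:2^k\le b_i<2^{k+1}\},\qquad v_k=\sum_{j\in I_k\cap E}\frac1{\varepsilon_jb_j^2}.$$
For $i\in I_k\cap E$, let $w_i$ be the same sum restricted to $j\le i$. The last $w_i$ of a block equals $v_k$, and
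$$w_i\le4W_i/b_i^2.\tag{4}$$
By (3),
$$\mathbb E_{i-1}[\min(Y_i,Y_i^3)]\le t_i:=\frac1{b_i}\int r\min(1,r^2/\rho_i^2)\,d\nu(r).$$
Let $T_k=\sum_{i\in I_k\cap E}t_i$ and $T=\sum_kT_k$. These numbers are deterministic.

We call $X_i$ *large* if $Y_i>1$, *medium* if $\theta w_i<Y_i\le1$, and *small* otherwise. Define
$$S_m^{\rm med}=\sum_{i\le m,\,i\in E}\big(X_i\mathbf 1\{X_i\text{ medium}\}-\mathbb E_{i-1}[X_i\mathbf 1\{X_i\text{ medium}\}]\big),$$
and define $S^{\rm sm}$ and $S^{\rm lg}$ likewise. The term $X_i$ is large with conditional probability at most $t_i$. The centring terms of $S_m^{\rm lg}$ add up to at most $Tb_m$ in absolute value.

**Lemma 2.3.** *Suppose $\sum_{i\in E:\rho_i\le r}1/b_i\le\beta r$ for all $r>0$. Then*
$$\sum_{i\in E}\frac{\min(1,r^2/\rho_i^2)}{b_i}\le2\beta r\quad\text{for all }r>0.\tag{5}$$
*Moreover $T\le2\beta$ and $\mathbb P(\exists i\in E:|X_i|>b_i)\le\beta$. If $b\ge xg$ for some $x>0$, the hypothesis holds with $E=\mathbb N$ and $\beta=x^{-2}$.*

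*Proof.* The left side of (5) equals
$$\int_0^1\sum_{i\in E:\,\rho_i\le r/\sqrt s}\frac1{b_i}\,ds\le\int_0^1\frac{\beta r}{\sqrt s}\,ds=2\beta r.$$
Multiplying by $r$ and integrating against $\nu$ gives $T\le2\beta$. By (3), $\mathbb P(|X_i|>b_i)\le b_i^{-1}\int r\mathbf 1\{r>\rho_i\}\,d\nu$, and these bounds sum to at most $\beta$.

For the last claim, $\rho_i\le r$ forces $\sqrt{2n_i}\le r/x$. Also $x/b_i\le\varepsilon_i/\sqrt{2n_i}\le\sqrt{2n_i}-\sqrt{2n_{i-1}}$, so the sum telescopes. ∎

**Lemma 2.4.** *Let $u_k=\min(v_k,2\sqrt{T_k/\theta})$. For every integer $q\ge1$,*
$$\mathbb P\big(\exists m:|S_m^{\rm med}|>32qb_m\big)\le\sum_k\Big(\frac{u_k}{4q}\Big)^{4q}.$$
*For $q=1$ the right side is at most $T^2/(16\theta^2)$.*

*Proof.* Consider $\sum_{i\in I_k\cap E}\mathbb E_{i-1}[Y_i^2\mathbf 1\{\theta w_i<Y_i\le1\}]$. It is at most $v_k$. For any $w>0$, the indices with $w_i\le w$ contribute at most $w$. For the other indices a medium term has $Y_i^2\le Y_i^3/(\theta w)$, so they contribute at most $T_k/(\theta w)$. Optimising $w$ shows that the sum is at most $u_k$.

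Apply Lemma 1.1 within $I_k$, with $\tau=2^{k+2}$, $V=4^{k+1}u_k$ and $z=4q\tau$. The partial sums over the block stay below $q2^{k+4}$ in absolute value, except with probability
$$2\Big(\frac{eu_k}{16q}\Big)^{4q}\le\Big(\frac{u_k}{4q}\Big)^{4q}.$$
If no block fails and $m\in I_k$, then $|S_m^{\rm med}|\le\sum_{j\le k}q2^{j+4}\le32qb_m$. ∎

The third lemma is a standard stitching argument (see Howard et al., 2021).

**Lemma 2.5.** *Let $\gamma\in(0,1]$, $\lambda\ge0$ and $\Lambda_m=L_m+\lambda$. Let $M$ be a martingale started at $0$ whose $i$-th increment has conditional variance at most $2/\varepsilon_i$ and absolute value at most $\gamma\sqrt{W_i/\Lambda_i}$. With probability at least $1-C_\gamma e^{-\lambda}$, where $C_\gamma$ depends only on $\gamma$,*
$$|M_m|\le2(1+\gamma)^2\sqrt{W_m\Lambda_m}\quad\text{for all }m.$$

*Proof.* The sequence $W_m/\Lambda_m$ is nondecreasing. For $j\ge0$, let $N$ be the last index of the epoch $\{m:(1+\gamma)^j\le\varepsilon_1W_m<(1+\gamma)^{j+1}\}$, if this epoch is nonempty. Apply Lemma 1.1 with
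$$V=2W_N,\qquad\tau=\gamma\sqrt{W_N/\Lambda_N},\qquad z=2(1+\gamma)\sqrt{W_N\Lambda_N}.$$
Since $2V+2\tau z/3\le4(1+\gamma)W_N$, the failure probability is at most
$$2e^{-(1+\gamma)\Lambda_N}\le2e^{-\lambda}\big(\log16+j\log(1+\gamma)\big)^{-1-\gamma},$$
which is summable in $j$. For $m$ in the epoch, $\Lambda_N/\Lambda_m\le W_N/W_m\le1+\gamma$, which gives the claim. ∎

### 2.3 Proof of Theorem 2.1

Let $\gamma=\eta/74$, $x\ge2/\gamma$ and $s_m=\sqrt{W_mL_m}$. Decompose each sequence $(R_i^a)_i$ with
$$b=\gamma(xg+s),\qquad E=\mathbb N,\qquad\theta=\gamma^2/8.$$
By Lemma 2.3, every arm has $T\le\bar T:=2/(\gamma x)^2\le1$. Fix $a\ne a^*$.

*Small terms.* Let $\Lambda_i=L_i+\gamma^2x^2$, so that $b_i\ge\gamma\sqrt{W_i\Lambda_i}$. By (4), a small term is at most $4\theta W_i/b_i\le\frac\gamma2\sqrt{W_i/\Lambda_i}$ in absolute value. At most one of $R_i^{a^*}$ and $R_i^a$ is nonzero, so Lemma 2.5 applies to the difference of the two small parts. This difference stays below $2(1+\gamma)^2(s_m+\gamma xg_m)$, except with probability $C_\gamma e^{-\gamma^2x^2}$.

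*Medium terms.* By Lemma 2.4, the medium part of an arm stays below $32b_m$, except with probability $\bar T^2/(16\theta^2)$.

*Large terms.* The centring terms contribute at most $b_m$ per arm. By successive conditioning, the probability that two different rounds carry a large term of $a$ or $a^*$ is at most $(2\bar T)^2/2$. By Lemma 2.3 applied to the boundary $xg$, an arm ever has a term larger than $xg_i$ in absolute value with probability at most $x^{-2}$. Outside these events, the uncentred large terms of the two arms contribute at most $xg_m$ in total.

We take a union bound over the arms. There is $c_\eta\ge4/\gamma^2$ such that, except with probability $K(x^{-2}+c_\eta x^{-4})$, for all $m$,
$$D_m\le xg_m+2(1+\gamma)^2(s_m+\gamma xg_m)+66b_m\le(1+74\gamma)(xg_m+2s_m).$$
Take $x^2=K/\delta+c_\eta$. Then $K(x^{-2}+c_\eta x^{-4})\le K/(x^2-c_\eta)=\delta$. ∎

### 2.4 Proof of Theorem 2.2

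In all our examples the rewards are centred, and we take $a^*=1$.

(i) Fix $\kappa\in(0,1/2)$. Consider the window $J_N=\{i\le N:n_i\ge\kappa^2n_N\}$. Its first element $i_0$ tends to infinity with $N$. For $i\in J_N$ put
$$\sigma_i=\sqrt{2n_N}/g_i\in[\varepsilon_i,\varepsilon_i/\kappa].$$
For large $N$ we have $\sigma_i\le1/K$ and $n_{i_0}\le\kappa^2n_N+1\le4\kappa^2n_N$. Since the floor is nonincreasing, $1/g_i\ge\sqrt{2n_{i+1}}-\sqrt{2n_i}$. Therefore
$$\sum_{i\in J_N}\sigma_i\ge(1-2\kappa)\,2n_N.\tag{6}$$

Choose such integers $N_1<\dots<N_K$ with disjoint windows. During $J_{N_a}$, play arm $a$ with probability $\sigma_i$ and share the rest equally among the other arms. At all other times, play uniformly. Give arm $a$ the law $\mu_{r_a}$ with $r_a=(1+\kappa)x\sqrt{2n_{N_a}}$, and let $x\to\infty$ with the windows fixed.

For $i\in J_{N_a}$, consider the event that the first nonzero reward is observed at round $i$, on arm $a$. These events are disjoint and have probabilities $(1-O(x^{-2}))\sigma_i/r_a^2$. On such an event $D_i=r_a/\sigma_i=(1+\kappa)xg_i$, which exceeds $xg_i+\zeta_i$ for large $x$. By (6),
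$$\liminf_{x\to\infty}x^2\Psi(xg+\zeta)\ge K\,\frac{1-2\kappa}{(1+\kappa)^2}.$$
Now let $\kappa\to0$.

(ii) Give all arms the law $\mu_1$. Play arms 1 and 2 with probability $\varepsilon_i$ each, and share the rest equally. The variables $R_i^1-R_i^2$ are independent and centred, with cumulative variance $2W_m\to\infty$. They are bounded by $1/\varepsilon_i=o(\sqrt{W_i/\log\log W_i})$. These are the hypotheses of Kolmogorov's law of the iterated logarithm, so $\limsup_m(S_m^1-S_m^2)/\sqrt{4W_mL_m}=1$ almost surely.

(iii) We adapt the three-point example of Catoni (2012). Arm 1 pays $0$. Each other arm is played with probability $\varepsilon$ and has law $\mu_r$, where $r^2=(K-1)m\varepsilon/(2\delta)$. Exactly one nonzero reward is observed in $m$ rounds with probability $2\delta(1-2\delta/m)^{m-1}>\delta$. In that case $D_m=r/\varepsilon$. ∎

## 3 A test for arbitrary boundaries

### 3.1 Main result

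**Definitions.** For a boundary $b$, let $\rho_i=\varepsilon_ib_i$ and $E=\{i:\rho_i>1\}$, and let $v_k$ be as in Section 2.2. With the convention $e^{-1/0}=0$, set
$$B(b)=\sup_{r\ge1}\frac1r\sum_{i:\,\varepsilon_ib_i\le r}\frac1{b_i},\qquad G(b)=\sum_{k\in\mathbb Z}e^{-1/v_k}.$$

**Theorem 3.1.** *There is a universal constant $c>0$ such that, for all $K\ge2$, all floors and all boundaries,*
$$\Psi(100\,b)\le6K\big(B(b)+G(b)\big),\qquad\Psi(b/40)\ge c\min\big\{1,K\big(B(b)+G(b)\big)\big\}.$$
*If $B(b)=\infty$, there is an instance with a deterministic sequence of policies in which $\limsup_mD_m/b_m=\infty$ almost surely.*

**Analysis of the bound.** The term $B$ accounts for crossings caused by one outlier, and $G$ for Gaussian fluctuations. Give the index $i$ the mass $1/b_i$. The series in (2) is then the $\ell^1$ norm of $(1/\rho_i)$, while $B$ is at most its weak $\ell^1$ norm. A fixed reward law thus replaces a strong norm by a weak one.

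**Comparison with literature.** The functional $B$ is a second-moment counterpart of the criterion of Jamison et al. (1965) for deterministically weighted iid averages. The series $G$ is of the type used by Prokhorov (1959). Those results are asymptotic and concern independent terms. Theorem 3.1 is nonasymptotic and covers all adaptive policies.

### 3.2 Proof of Theorem 3.1

**Upper bound.** First take any dominated sequence, any index set $E$, and $\theta=1$. Apply Lemma 1.1 to the small terms in $I_k$, with $\tau=2^{k+2}v_k$, $V=4^{k+1}v_k$ and $z=2^{k+3}$. The failure probability is at most $2e^{-1/v_k}$. If no block fails, then $|S_m^{\rm sm}|\le16b_m$ for all $m$.

A large term occurs with probability at most $T$. Together with Lemma 2.4, this gives
$$\mathbb P\Big(\exists m:\Big|\sum_{i\le m,\,i\in E}(X_i-\mathbb E_{i-1}X_i)\Big|>49b_m\Big)\le2T+2\sum_ke^{-1/v_k}\tag{7}$$
when $T\le1$. For $T>1$, (7) is trivial.

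Now take $X_i=R_i^a$ and $E=\{i:\rho_i>1\}$. Lemma 2.3 applies with $\beta=B$, so $T\le2B$. The sum $\sum_{i\notin E}|R_i^a-R(a)|/b_i$ has mean at most $2B$, so it exceeds $1$ with probability at most $2B$. Hence $|S_m^a|\le50b_m$ for all $m$, except with probability $6B+2G$. A union bound over the arms concludes.

**Lower bound in terms of $B$.** If $b_1<K$, uniform play with rewards $\mu_1$ gives $D_1=K$, so $\Psi(b/40)=1$. Assume therefore that $b_1\ge K$, and set
$$\sigma_i=\max(\varepsilon_i,1/b_i)\le1/K,\qquad N(r)=\sum_{i:\rho_i\le r}\sigma_i,\qquad J=\sup_{r\ge1}\frac{N(r)}{r^2}.$$
We have $\sum_{\rho_i\le1}1/b_i\le J$. For $j\ge1$,
$$\sum_{2^{j-1}<\rho_i\le2^j}\frac1{b_i}\le2^{1-j}N(2^j)\le2^{j+1}J.$$
Summing over $j\le\lceil\log_2r\rceil$ shows that $B\le8J$.

Let arm 1 pay $0$. Play each other arm with probability $\sigma_i$ and give it the law $\mu_r$. If $\rho_i\le r$, a nonzero reward at round $i$ gives $D_i+D_{i-1}\ge r/\sigma_i\ge b_i$, and hence a crossing of $b/40$. The rounds are independent, so optimising over $r$ gives
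$$\Psi(b/40)\ge1-e^{-(K-1)J}\ge1-e^{-KB/16}.\tag{8}$$

**The case $B=\infty$.** For a general boundary, cap $\sigma_i$ at $1/K$. This affects finitely many indices, so $J=\infty$ still holds. For $j\ge1$ choose $r_j\ge1$ with $N(r_j)\ge8^jr_j^2$. Replace $\mu_r$ by the symmetric law whose absolute value has mass $8^{-j}r_j^{-2}$ at $2^jr_j$, and the remaining mass at $0$. Its second moment is $1$. For every $j_0$,
$$\sum_i\mathbb P\big(|R_i^2|\ge2^{j_0}b_i\big)\ge\sum_{j\ge j_0}8^{-j}r_j^{-2}N(r_j)=\infty.$$
The second Borel–Cantelli lemma gives $\limsup_mD_m/b_m=\infty$ almost surely.

**Lower bound in terms of $G$.** For blocks with $v_k>0$, let
$$\bar v_k=\min(v_k,1),\qquad I_k'=\{i\in I_k:\rho_i\ge8/\bar v_k\},\qquad v_k'=\sum_{i\in I_k'}\frac1{\varepsilon_ib_i^2}.$$
Call $k$ *good* if $v_k'\ge\bar v_k/2$. If $k$ is not good, the indices with $1<\rho_i<8/\bar v_k$ contribute at least $\bar v_k/2$ to $v_k$. In that case
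$$\sum_{i\in I_k\cap E}\frac1{\rho_i^2b_i}\ge\frac{\bar v_k^2}{16}\ge\frac{e^{-1/v_k}}{16}.$$
By (5) with $r=1$, these blocks contribute at most $32B$ to $G$. Let $G'$ be the contribution of the good blocks.

Let arm 1 pay $0$. Play each other arm with probability $\varepsilon_i$ and give it the law $\mu_1$. For good $k$ and $a\ge2$, the variable
$$H_k^a=\sum_{i\in I_k'}\rho_i^{-2}\mathbf 1\{A_i=a\}$$
has mean $v_k'$ and variance at most $v_k'\bar v_k^2/64$. By Chebyshev's inequality, the event $F_k^a=\{H_k^a\ge\bar v_k/4\}$ has probability at least $7/8$.

Condition on all the actions, and suppose that $F_k^a$ holds. Let $q=\lceil1/(3\bar v_k)\rceil$. Each term of $H_k^a$ is at most $\bar v_k^2/64\le\bar v_k/(8q)$. We can therefore split the pulls of $a$ in $I_k'$ greedily into $q$ groups, each with $\sum\rho_i^{-2}\ge\bar v_k/(8q)$. Add the other pulls of $a$ in $I_k$ to the last group.

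Over each group, the $R_i^a$ form a Rademacher sum of variance at least $4^k\bar v_k/(8q)$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least half its standard deviation with probability at least $3/32>e^{-3}$. So with conditional probability at least $e^{-3q}\ge e^{-4}e^{-1/v_k}$,
$$\sum_{i\in I_k}R_i^a\ge2^k\sqrt{q\bar v_k/32}>2^k/10.$$
This forces $D_m>2^k/20>b_m/40$, either at the end of $I_k$ or just before its start.

Given the actions, these events are independent across pairs $(k,a)$. Take finitely many good blocks, with contribution $G''$ to $G$. Markov's inequality, applied to the complements of the $F_k^a$, gives
$$\sum_{k,a}e^{-1/v_k}\mathbf 1_{F_k^a}\ge(K-1)G''/2$$
with probability at least $3/4$. Letting $G''\uparrow G'$, we obtain
$$\Psi(b/40)\ge\tfrac34\big(1-\exp(-e^{-4}KG'/4)\big).$$
Since $B+G\le33B+G'$, this and (8) prove the theorem. ∎

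### 3.3 A corollary: how much exploration is needed

**Corollary 3.2.**

*(i) The error $\sup_Q|\Delta(Q)-\hat\Delta_m(Q)|$ tends to $0$ almost surely in every instance if and only if*
$$\sup_{r\ge1}\frac1r\sum_{i:\,i\varepsilon_i\le r}\frac1i<\infty.$$
*Otherwise it is almost surely unbounded in some instance. If $m\varepsilon_m$ is eventually nondecreasing, the condition is equivalent to $\liminf_m m\varepsilon_m/\log m>0$.*

*(ii) Let $m\varepsilon_m$ be eventually nondecreasing. Let $\phi$ be positive and nondecreasing, with $\log\log m=O(\phi_m)$. The error is almost surely $O(\sqrt{\phi_m/(m\varepsilon_m)})$ in every instance if and only if $n_m=O(m\varepsilon_m\phi_m)$.*

The bound (1) vanishes as soon as $m\varepsilon_m\to\infty$. Strong consistency needs more: at the threshold, the floor forces an order of $\log^2m$ pulls per arm. The threshold $\varepsilon_m\asymp\log(m)/m$ is itself sufficient, although the series (2) diverges there for $b_m=m$. For $\varepsilon_m=(\log m)^\alpha/m$ with $\alpha>0$, part (ii) shows that time-uniformity costs exactly a factor $\sqrt{\log m}$.

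## 4 Application to policy classes and batch learning

With $K$ arms and a uniform prior, the KL term is at most $\log K$ and is hidden by $K/\delta$. Its true coefficient appears with larger classes.

**Framework.** Let $\mathcal H$ be a hypothesis space, with all maps jointly measurable. We treat two settings.

- *Contextual bandits.* The context–reward pairs $(z_i,R_i)$ are iid, with $\mathbb E[R_1(a)^2\mid z_1]\le1$. Actions are drawn from predictable policies with $\pi_i(a\mid z)\ge\varepsilon_i$. Each $h$ maps contexts to arms. We set
$$X_i^h=\frac{R_i(A_i)\mathbf 1\{A_i=h(z_i)\}}{\pi_i(A_i\mid z_i)},\qquad Z_i=\frac{|R_i(A_i)|}{\pi_i(A_i\mid z_i)}.$$
- *Batch learning.* The $z_i$ are iid, $\varepsilon_i=1$, and $X_i^h=\ell(h,z_i)$ has second moment at most $1$. There is an envelope $F\ge\sup_h|\ell(h,\cdot)|$ with $\mathbb E F(z_1)^2\le K$ for some $K\ge2$. We set $Z_i=F(z_i)$.

In both settings, let $R(h)=\mathbb EX_1^h$ and $\hat R_m(h)=\frac1m\sum_{i\le m}X_i^h$.

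**Theorem 4.1.** *There is a universal constant $C$ such that, for any data-free prior $P$, with probability at least $1-\delta$, for all $m\ge1$ and all $Q$,*
$$|\hat R_m(Q)-R(Q)|\le\frac Cm\left(\sqrt{\frac K\delta}\,g_m+\sqrt{W_m\Big(\frac K{\log K}\operatorname{KL}(Q,P)+L_m\Big)}\right).$$

**Theorem 4.2.** *Let $m$ and $p$ be integers with $1\le p\le(K-1)m\varepsilon_m$. There is a contextual instance with $K^p$ hypotheses and uniform prior $P$ such that, with probability at least $1/22$, some $Q$ with $\operatorname{KL}(Q,P)=p\log K$ satisfies*
$$\hat R_{2m}(Q)-R(Q)\ge\frac1{44}\sqrt{\frac{K-1}{\log K}\cdot\frac{\operatorname{KL}(Q,P)}{m\varepsilon_m}}.$$

**Analysis of the bound.** The two KL terms match whenever $\varepsilon_m=O(\varepsilon_{2m})$. For $\varepsilon_m=\varepsilon_1m^{-\alpha}$ with $0\le\alpha<1$, the rate is
$$\sqrt{\frac1{m\varepsilon_m}\Big(\frac K\delta+\frac K{\log K}\operatorname{KL}(Q,P)+\log\log(16m)\Big)}.$$
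By Theorems 2.2 and 4.2, none of its three terms can be reduced in order.

**Comparison with literature.** In batch learning, Theorem 4.1 is a two-sided counterpart of Theorem 2.3 of Haddouche and Guedj. Under the additional envelope assumption, it needs neither an empirical variance nor a tuning parameter.

Basu and Kuchibhotla (2025, Theorem 4.3) obtained the factor $K/\log K$ in an upper bound on the expected maximum over a finite class, for independent data and a fixed sample size. They left lower bounds for unbounded envelopes open. Theorem 4.1 holds for all times, all posteriors and adaptive sampling. With a constant floor, the example in Theorem 4.2 is iid, so it also shows that their factor is attained for square-integrable envelopes.

## 5 Conclusion

The bandit bound of Haddouche and Guedj can be made time-uniform, and its product of confidence and complexity terms can be split into a sum. The factor $K/\delta$, the multiplier $K/\log K$ and the exploration threshold $\log(m)/m$ are properties of the importance-weighted estimator, and no better analysis can remove them. The constants in Theorems 3.1 and 4.1 have not been optimised.

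## A Proofs

### A.1 Proof of Corollary 3.2

(i) The displayed quantity is $B=B(b)$ for $b_m=m$. If it is infinite, apply the last claim of Theorem 3.1.

Suppose it is finite. Fix an arm and let $E_0=\{i:i\varepsilon_i>1\}$. The series $\sum_{i\notin E_0}|R_i^a-R(a)|/i$ has finite mean. By Kronecker's lemma, these indices contribute $o(m)$ to $S_m^a$ almost surely.

Fix $\gamma=2^{-j}$, and apply (7) with the boundary $\gamma m$ and $E=E_0\cap(N,\infty)$. Lemma 2.3 holds on $E_0$ with $\beta=B/\gamma^2$. Thus $\sum_{i\in E_0}t_i<\infty$, and $T\to0$ as $N\to\infty$. The blocks are dyadic intervals, on each of which $\sum1/i\le1$. By Cauchy–Schwarz,
$$\sum_ke^{-1/v_k}\le\sum_kv_k^2\le\gamma^{-4}\sum_{i\in E_0,\,i>N}\frac1{i(i\varepsilon_i)^2}.$$
By (5), this is the tail of a convergent series. The right side of (7) therefore tends to $0$ as $N\to\infty$. Hence $\limsup_m|S_m^a|/m\le49\gamma$ almost surely, and we let $\gamma\to0$.

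If $m\varepsilon_m\ge c\log m$ for large $m$, then $i\varepsilon_i\le r$ implies $i\le e^{r/c}$ outside a fixed finite set, so $B<\infty$. Conversely, if $m\varepsilon_m$ is eventually nondecreasing, the choice $r=\max(1,m\varepsilon_m)$ gives $\log m-O(1)\le B\max(1,m\varepsilon_m)$.

(ii) Theorem 2.1 gives $D_m=O(g_m+\sqrt{W_mL_m})$ almost surely. Here $W_m\le m/\varepsilon_m=O(m^2)$, so $L_m=O(\log\log m)$. This proves sufficiency.

For necessity, let $b_m=\sqrt{m\phi_m/\varepsilon_m}$. For large $m$ we have $\rho_m\ge\max(1,\rho_1,\dots,\rho_{m-1})$, so
$$B(b)\ge\frac1{\rho_m}\sum_{i\le m}\frac{\varepsilon_i}{\rho_i}\ge\frac{n_m}{m\varepsilon_m\phi_m}.$$
If this ratio is unbounded, the last claim of Theorem 3.1 applies. ∎

### A.2 Proof of Theorem 4.1

Each $(X_i^h)_i$ is dominated, and $|X_i^h|\le Z_i$. The sequence $Z_i/\sqrt K$ is also dominated. For bandits, take $\nu$ to be the sum over $a$ of the laws of $|R_1(a)|/\sqrt K$. For batch learning, take the law of $F(z_1)/\sqrt K$. The lemmas of Section 2.2 do not use $\varepsilon_i\le1/K$, so they apply in both settings. We take $E=\mathbb N$ throughout.

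Let $x^2=10K/\delta$. For each integer $q\ge1$, set
$$d_m=d_m^{(q)}=xg_m+\sqrt{W_m(Kq+L_m)}.$$

*Step 1: the envelope.* Since $\mathbb E_{i-1}Z_i^2\le K/\varepsilon_i$,
$$\sum_{i\le m}\mathbb E_{i-1}\big[Z_i\mathbf 1\{Z_i>d_i/q\}\big]\le\sum_{i\le m}\frac{Kq}{\varepsilon_id_i}\le\sqrt{Kq}\sum_{i\le m}\frac{W_i-W_{i-1}}{\sqrt{W_i}}\le2d_m.\tag{9}$$

Decompose the dominated sequence $K^{-1/2}Z_i\mathbf 1\{Z_i>d_i/q\}$ with $b=d/\sqrt K$ and $\theta=1/4$. By (4), $\theta w_i\le1/q$, so no nonzero term is small. Lemma 2.3 gives $T\le\delta/5$. It also shows that $Z_i\le xg_i$ for all $i$, except with probability $\delta/10$. In that case no term is large, for any $q$.

Here $u_k/4\le\min(1/q,\sqrt{T_k})$. By Lemma 2.4 with its integer parameter equal to $1$, the medium part stays below $32b_m$ except with probability $T/q^2$. We sum over $q$ and use (9). With probability at least $1-\delta/2$,
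$$\sum_{i\le m}Z_i\mathbf 1\{Z_i>d_i/q\}\le34d_m\quad\text{for all }m\text{ and }q.\tag{10}$$

*Step 2: one hypothesis.* Decompose $(X_i^h)_i$ with $b=d/q$ and $\theta=1/(8q)$. On the event (10), inequality (9) gives $|S_m^{\rm lg}|\le36d_m$ for all $h$, $m$ and $q$ simultaneously.

By (4), small terms are at most $W_i/(2d_i)$ in absolute value. Lemma 2.5 with $\gamma=1$ and $\lambda=Kq$ gives $|S_m^{\rm sm}|\le8d_m$ for all $m$, except with probability $C_1e^{-Kq}\le C_1K^{-2q}$.

For the medium terms, (4) gives $u_k/(4q)\le1/K$. We also have $(u_k/(4q))^2\le2T_k/q$, and $T\le2q^2/x^2$ by Lemma 2.3. By Lemma 2.4, $|S_m^{\rm med}|\le32d_m$ for all $m$, except with probability
$$K^{2-4q}\cdot\frac{4q}{x^2}\le qK^{1-4q}\le K^{-2q}.$$

Let $q(h)$ be the least $q$ for which the bounds on the small and medium parts both hold. Then $\mathbb P(q(h)>q)\le(C_1+1)K^{-2q}$, and so $\mathbb EK^{q(h)}\le(C_1+2)K$.

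*Step 3: change of measure.* By the Fubini–Tonelli theorem and Markov's inequality, $\mathbb E_{h\sim P}K^{q(h)}\le2(C_1+2)K/\delta$ with probability at least $1-\delta/2$. The inequality $\mathbb E_Q\psi\le\operatorname{KL}(Q,P)+\log\mathbb E_Pe^\psi$ then gives, for all $Q$,
$$\mathbb E_{h\sim Q}\,q(h)\le\frac{\operatorname{KL}(Q,P)+\log(2(C_1+2)K/\delta)}{\log K}\le\frac{\operatorname{KL}(Q,P)}{\log K}+\frac{C'}\delta,$$
where $C'$ is universal. On the event (10), we have $m|\hat R_m(h)-R(h)|\le76\,d_m^{(q(h))}$. By Jensen's inequality,
$$m|\hat R_m(Q)-R(Q)|\le76\Big(xg_m+\sqrt{W_m\big(K\,\mathbb E_{h\sim Q}\,q(h)+L_m\big)}\Big).$$
Since $W_m\le g_m^2$, the contribution of $C'/\delta$ is absorbed into the first term. ∎

### A.3 Proof of Theorem 4.2

Let the contexts be uniform on $\{1,\dots,p\}$, and let $\mathcal H$ consist of all maps from contexts to arms. Arm 1 pays $0$. Each other arm is played with probability $\max(\varepsilon_i,\varepsilon_m)$. Its reward has law $\mu_r$, independently of the context, where $r^2=(K-1)m\varepsilon_m/p$. Thus $R(h)=0$ for all $h$.

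In each of the rounds $m+1,\dots,2m$, a nonzero reward is observed together with a given context with probability $1/m$. Call a context *lucky* if:

- exactly one such reward is observed in these rounds;
- this reward is positive;
- the importance-weighted sum for the same context and arm over rounds $1,\dots,m$ is nonnegative.

By independence and symmetry, a context is lucky with probability at least $\frac14(1-1/m)^{m-1}\ge1/11$. The number of lucky contexts lies in $[0,p]$, so it is at least $p/22$ with probability at least $1/22$.

On that event, let $h$ choose the rewarded arm in the lucky contexts and arm 1 in the others. Then
$$2m\,\hat R_{2m}(h)\ge\frac p{22}\cdot\frac r{\varepsilon_m}=\frac1{22}\sqrt{\frac{(K-1)pm}{\varepsilon_m}}.$$
Take $Q$ to be the Dirac mass at $h$, for which $\operatorname{KL}(Q,P)=p\log K$. ∎
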